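\documentclass[onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tS}{\tilde\Sigma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Quasi-consensus in the Friedkin-Johnsen model when the influence matrix switches and the susceptibility weights approach one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Friedkin-Johnsen model of $n$ agents whose susceptibilities approach $1$ along a fixed positive direction, at distance $\sigma$. The influence matrix switches arbitrarily within a set of stochastic matrices whose nonzero entries are bounded away from zero. We show that quasi-consensus is reached uniformly over all switching sequences if and only if it is reached under the periodic ones of period at most $(3n)^{2n}$. The residual disagreement, which is $\bigO(\sigma)$ for a fixed irreducible matrix, is then at most a constant divided by the $(n-1)$-fold iterated logarithm of $1/\sigma$. Iterated logarithms cannot be avoided: for every $r\geq1$, the $r$-fold one gives the exact rate for a finite set of primitive matrices on $\bigO(r\log(r+1))$ agents. For finite sets of rational matrices, quasi-consensus is decidable, but the validity of the rate $\bigO(\sigma)$ is not.
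\end{abstract}

\section{Introduction}
The subject of this paper is the Friedkin-Johnsen (FJ) model~\cite{Friedkin} on a switching network,
\begin{equation}\label{eq:FJ}
y(k+1)=(I-\sigma\tS)W(k)y(k)+\sigma\tS y_0\,,\qquad y(0)=y_0\,.
\end{equation}
The vector $y(k)$ collects the opinions of $n\geq2$ agents. At each step the influence matrix $W(k)$ is taken from a set $\cW$ of row stochastic matrices. The susceptibility matrix $I-\sigma\tS$ tends to the identity as $\sigma\to0^+$, along the direction given by a positive diagonal matrix $\tS$. Setting $\sigma=0$ gives the DeGroot model~\cite{DeGroot} $y(k+1)=W(k)y(k)$.

For a constant irreducible matrix $W$ with stationary row vector $\alpha$, Pironti~\cite{Pironti} proved that the steady state is
\begin{equation}\label{eq:Pironti}
\bar y=\one\,\frac{\alpha\tS y_0}{\alpha\tS\one}+\bigO(\sigma)\,,
\end{equation}
extending the case $\tS=I$ treated in~\cite{Prosku}. He stressed that $W$ need not be primitive. A vanishing amount of stubbornness can therefore produce a quasi-consensus in a network where the DeGroot opinions oscillate forever.

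We ask what remains of this effect when the network switches. The relevant quantity is the worst asymptotic disagreement
\begin{equation*}
\Delta(\sigma)=\sup_{y_0\in[0,1]^n}\ \sup_{W(\cdot)}\ \limsup_{k\to\infty}\ \max_{i,j}|y_i(k)-y_j(k)|\,.
\end{equation*}
We speak of \emph{quasi-consensus} when $\Delta(\sigma)\to0$, at whatever rate. Write $\log^{(r)}$ for the $r$-fold iterated logarithm, and assume that the nonzero weights are bounded away from zero. Theorem~\ref{thm:main} characterizes quasi-consensus by an algebraic condition on products of bounded length, independent of $\tS$, and shows that it implies
\begin{equation*}
\Delta(\sigma)=\bigO\left(1/\log^{(n-1)}(1/\sigma)\right).
\end{equation*}
This is far weaker than~\eqref{eq:Pironti}, although each periodic switching sequence still obeys a formula like~\eqref{eq:Pironti}. The loss is real. By Theorem~\ref{thm:slow}, every rate $1/\log^{(r)}(1/\sigma)$ occurs for a finite set of primitive matrices, and $r$ can be of order $n/\log n$. By Theorem~\ref{thm:undec}, no algorithm can recognize the finite rational sets that retain the rate $\bigO(\sigma)$.

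Earlier work on time-varying FJ models includes stability conditions~\cite{PTCF,TV} and the analysis of a stubbornness that decreases in time~\cite{Ballotta}. DeGroot consensus under arbitrary switching in a finite set is classical; it depends only on the zero patterns, and it is always exponentially fast~\cite{Wolfowitz,Paz,BO}. Neither feature carries over to our problem. Our reduction to periodic switching is close to the theorem of Chatterjee, Saona and Ziliotto~\cite{CSZ} that eventually periodic strategies are nearly optimal in blind Markov decision processes. Their proof also follows the supports of distributions, but it provides no rate and no bound on the period.

Our rates are also related to the growth of marginally unstable switched systems. For finite sets of general real matrices, this growth can be a fractional power~\cite{PJ,VM,CS} or highly irregular, exceeding any prescribed sublinear function along a subsequence~\cite{Morris}, and boundedness is undecidable~\cite{BT}. Here the stochastic structure yields a universal upper rate, and the lower bounds have to be realized within the model~\eqref{eq:FJ}.

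Section~\ref{sec:prel} reduces the study of $\Delta$ to sums of matrix products and treats periodic switching. Section~\ref{sec:main} contains the three theorems, Section~\ref{sec:num} gives two examples with four agents, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prel}
Opinions are column vectors and probability distributions are row vectors. We denote by $\one$ the column of ones and by $\delta_i$ the $i$-th unit row vector, and we set $\osc y=\max_iy_i-\min_iy_i$. We write $a\asymp b$ if $a=\bigO(b)$ and $b=\bigO(a)$; the constants may depend on $\cW$ and $\tS$. Iterated logarithms are used only for large arguments, and $\log^{(0)}T=T$.

For a matrix $A$ with equal row sums, the ergodicity coefficient~\cite{Seneta} is
\begin{equation*}
\tau(A)=\max_{i,j}\ \max_{f\in[0,1]^n}(\delta_i-\delta_j)Af\,.
\end{equation*}
It is subadditive and submultiplicative, it is at most $1$ for stochastic matrices, and $\osc(Af)\leq\tau(A)\osc f$. A row vector $x$ with $x\one=0$ can be written as
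\begin{equation}\label{eq:split}
x=\sum_{i,j}b_{ij}(\delta_i-\delta_j)\,,\qquad b_{ij}\geq0\,,\qquad\sum_{i,j}b_{ij}=\tfrac12\|x\|_1\,,
\end{equation}
so that $|xAf|\leq\frac12\|x\|_1\tau(A)$ for $f\in[0,1]^n$.

\begin{assumption}\label{ass:W}
$\cW$ is a nonempty set of $n\times n$ row stochastic matrices whose nonzero entries are all at least $\eta>0$.
\end{assumption}
The bound on the entries is automatic when $\cW$ is finite.

\begin{assumption}\label{ass:S}
$0<\sigma<1$, and $\tS=\mathrm{diag}(p_1,\dots,p_n)$ is fixed, with $\max_ip_i=1$ and $p_*=\min_ip_i>0$.
\end{assumption}

A \emph{word} of length $|w|=t$ is a sequence $w=(W_1,\dots,W_t)$ of matrices of $\cW$, called its \emph{letters}. We put
\begin{equation*}
P_w=W_1\cdots W_t\,,\qquad\Gamma_w=I+W_1+W_1W_2+\dots+W_1\cdots W_{t-1}\,,
\end{equation*}
with $P_w=I$ and $\Gamma_w=0$ for the empty word. Row $i$ of $\Gamma_w$ lists the expected numbers of visits to each agent by a random walk that starts at $i$ and follows $w$. Concatenation gives
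\begin{equation}\label{eq:concat}
\Gamma_{uv}=\Gamma_u+P_u\Gamma_v\,.
\end{equation}
It follows that the function
\begin{equation*}
D(T)=\sup_{|w|\leq T}\tau(\Gamma_w)\,,\qquad T=1,2,\dots,
\end{equation*}
is nondecreasing and subadditive, with $1\leq D(T)\leq T$.

A nonempty word $w$ is \emph{neutral} if $\pi\Gamma_w$ is the same for all stationary distributions $\pi$ of $P_w$. In that case we write $\alpha_w=\pi\Gamma_w/|w|$. The left fixed vectors of a stochastic matrix are spanned by the stationary distributions of its closed irreducible classes. Hence $w$ is neutral if and only if
\begin{equation}\label{eq:neutral}
xP_w=x\ \text{ and }\ x\one=0\quad\Longrightarrow\quad x\Gamma_w=0\,.
\end{equation}

A switching sequence \emph{repeats} $w$ if it has period $t=|w|$ and $(W(t-1),\dots,W(0))=w$. The row sums of $(I-\sigma\tS)W(k)$ are at most $1-\sigma p_*$. For such a sequence, the solution of~\eqref{eq:FJ} therefore approaches a periodic solution $\bar y(k)=H(k)y_0$ of the same recursion, with $H(k)$ stochastic. We say that the sequence reaches quasi-consensus if $\osc\bar y(k)\to0$ as $\sigma\to0^+$, for all $k$ and $y_0$.

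The first two lemmas show that $D$ determines $\Delta$ up to constants.

\begin{lemma}\label{lem:dec}
Let Assumptions~\ref{ass:W} and~\ref{ass:S} hold. Let $y(0),\dots,y(t)$, $t\geq1$, obey the recursion in~\eqref{eq:FJ}, from any $y(0)$ with entries in $[\min y_0,\max y_0]$. Put $\omega=\osc y_0$, $o(k)=\osc y(k)$, $c(k)=\max_iy_i(k)$ and $w=(W(t-1),\dots,W(0))$. Then
\begin{align*}
y(t)&=P_wy(0)+\sigma\Gamma_w\tS\,(y_0-c(0)\one)+E\,,\\
\osc E&\leq\sigma\sum_{k<t}o(k)+\sigma D(t)\left[o(0)+3\omega\sigma(t-1)\right].
\end{align*}
\end{lemma}
\begin{proof}
Let $\Phi_k=W(t-1)\cdots W(k+1)$, with $\Phi_{t-1}=I$. Then $\sum_{k<t}\Phi_k=\Gamma_w$ and
\begin{equation}\label{eq:voc}
y(t)=P_wy(0)+\sigma\sum_{k<t}\Phi_k\tS\,(y_0-W(k)y(k))\,.
\end{equation}
Write $W(k)y(k)=c(k)\one-e(k)$, where $e(k)\in[0,o(k)]^n$. Summation by parts gives the stated identity with
\begin{equation*}
E=\sigma\sum_{k<t}\Phi_k\tS e(k)-\sigma\sum_{l=1}^{t-1}\big(c(l)-c(l-1)\big)\Big(\sum_{k=l}^{t-1}\Phi_k\Big)\tS\one\,.
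\end{equation*}
The first term has oscillation at most $\sigma\sum_{k<t}o(k)$. In the second, each inner sum equals $\Gamma_u$ for a prefix $u$ of $w$. It remains to bound the total variation of $c(0),\dots,c(t-1)$.

All opinions stay in $[\min y_0,\max y_0]$. So in one step the largest opinion grows by at most $\sigma\omega$, and the smallest drops by at most $\sigma\omega$. The positive increments of $c$ thus add up to at most $\sigma\omega(t-1)$, while $c(t-1)\geq c(0)-o(0)-\sigma\omega(t-1)$. The total variation is therefore at most $o(0)+3\omega\sigma(t-1)$.
\end{proof}

\begin{lemma}\label{lem:red}
Under Assumptions~\ref{ass:W} and~\ref{ass:S},
\begin{equation*}
\frac{p_*^2}{77}\,\sigma D(\lceil1/\sigma\rceil)\leq\Delta(\sigma)\leq\frac{18}{p_*}\,\sigma D(\lceil1/\sigma\rceil)\,.
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Upper bound.} Let $T=\lceil1/\sigma\rceil$ and $y_0\in[0,1]^n$. Fix $k$, and let $z$ solve the recursion from $z(k)=(\min_iy_i(k))\one$. For $1\leq t\leq T$, Lemma~\ref{lem:dec} gives
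\begin{equation*}
\osc z(k+t)\leq4\sigma D(T)+\sigma\sum_{l=1}^{t-1}\osc z(k+l)\,.
\end{equation*}
By induction, $\osc z(k+T)\leq4\sigma D(T)(1+\sigma)^{T-1}\leq4\mathrm{e}\,\sigma D(T)$. The entries of $y(k+T)-z(k+T)$ lie between $0$ and $(1-\sigma p_*)^T\osc y(k)$. Hence
\begin{equation*}
\osc y(k+T)\leq\mathrm{e}^{-p_*}\osc y(k)+4\mathrm{e}\,\sigma D(T)\,.
\end{equation*}
Take the upper limit in $k$ and use $1-\mathrm{e}^{-p_*}\geq(1-\mathrm{e}^{-1})p_*$.

\emph{Lower bound.} Now let $T=\lceil p_*/(6\sigma)\rceil$. Take a word $w$ with $1\leq|w|\leq T$, a vector $f\in[0,1]^n$, and the sequence that repeats $w$. Put $y_0=\tS^{-1}(f-\beta\one)$. The entry $\bar y_1(0)$ is nonnegative for $\beta=0$ and nonpositive for $\beta=1$, so we can choose $\beta\in[0,1]$ with $\bar y_1(0)=0$. We have $\omega=\osc y_0\leq1/p_*$. The model commutes with affine changes of the opinion scale, so $\osc\bar y(k)\leq\omega\Delta(\sigma)$ for all $k$. In particular, $0\leq\max_i\bar y_i(0)\leq\omega\Delta(\sigma)$. Applying Lemma~\ref{lem:dec} to $\bar y$ over one period, we obtain
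\begin{equation*}
\sigma\osc(\Gamma_wf)\leq(2+3\sigma T)\,\omega\Delta(\sigma)+3\omega\sigma(T-1)\,\sigma D(T)\leq\frac{11}{2p_*}\Delta(\sigma)+\frac12\sigma D(T)\,.
\end{equation*}
Taking the supremum over $w$ and $f$ gives $\sigma D(T)\leq11\Delta(\sigma)/p_*$. Finally, subadditivity gives $D(\lceil1/\sigma\rceil)\leq\lceil6/p_*\rceil D(T)\leq7D(T)/p_*$.
\end{proof}

The next lemma extends~\eqref{eq:Pironti} to periodic switching.

\begin{lemma}\label{lem:per}
Under Assumptions~\ref{ass:W} and~\ref{ass:S}, the sequence that repeats $w$ reaches quasi-consensus if and only if $w$ is neutral. In that case $\tau(\Gamma_{w^l})$ is bounded in $l$, and
\begin{equation*}
H(k)=\one\,\frac{\alpha_w\tS}{\alpha_w\tS\one}+\bigO(\sigma)\,,
\end{equation*}
with a constant that depends on $w$.
\end{lemma}
\begin{proof}
Let $t=|w|$ and $y_0\in[0,1]^n$, and use the notation of Lemma~\ref{lem:dec} for $\bar y$. Let $\pi$ be a stationary distribution of $P_w$. Multiplying~\eqref{eq:voc} by $\pi$ gives $\sum_{k<t}\pi\Phi_k\tS(y_0-W(k)\bar y(k))=0$. During one period, all opinions are within $o(0)+\sigma t$ of $c(0)$. Therefore
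\begin{equation}\label{eq:value}
\left|c(0)-\frac{\pi\Gamma_w\tS y_0}{\pi\Gamma_w\tS\one}\right|\leq o(0)+\sigma t\,.
\end{equation}
If $o(0)\to0$ for every $y_0$, the quotient cannot depend on $\pi$. The vectors $\pi\Gamma_w$ are then proportional. They all have sum $t$, so they coincide.

Conversely, let $w$ be neutral, and let $\Pi$ be the Ces\`aro limit of the powers of $P_w$. The rows of $\Pi\Gamma_w$ are equal, and
\begin{equation*}
\Gamma_{w^l}=\sum_{j<l}P_w^j\Gamma_w=l\,\Pi\Gamma_w+(I-P_w^l)(I-P_w+\Pi)^{-1}\Gamma_w\,.
\end{equation*}
Thus $\tau(\Gamma_{w^l})$ is bounded. By~\eqref{eq:concat}, $\tau(\Gamma_u)$ is bounded over all segments $u$ of $www\cdots$. For the present sequence, only these words enter the proof of the upper bound in Lemma~\ref{lem:red}. Hence $o(0)=\bigO(\sigma)$, and~\eqref{eq:value} gives the formula.
\end{proof}

\begin{remark}
If $\cW$ is finite and the DeGroot model reaches consensus under arbitrary switching, there are $L$ and $\theta<1$ such that $\tau(P_w)\leq\theta$ whenever $|w|=L$~\cite{Wolfowitz,Paz}. Then $D(T)\leq L/(1-\theta)$ and $\Delta(\sigma)=\bigO(\sigma)$. For finite sets, slower rates can thus arise only in the situation pointed out in~\cite{Pironti}, where the FJ model reaches quasi-consensus and the DeGroot model fails to reach consensus.
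\end{remark}

\section{Main results}\label{sec:main}
We begin by showing that neutrality has to be tested only on words of bounded length. The last step of the proof is the dimension argument used to test the equivalence of probabilistic automata~\cite{Paz}.

\begin{lemma}\label{lem:finite}
If all nonempty words of length at most $(3n)^{2n}$ are neutral, then all nonempty words are neutral.
\end{lemma}
\begin{proof}
Suppose that $w$ is not neutral. Then $P_w$ has two closed irreducible classes $S$ and $S'$ whose stationary distributions satisfy $((\pi-\pi')\Gamma_w)_j\neq0$ for some $j$.

For any word $u$, let $a(u)$ be the first row of the adjugate of the principal submatrix of $I-P_u$ indexed by $S$, extended by zeros outside $S$. Define $a'(u)$ in the same way from $S'$, and put
\begin{equation*}
x(u)=(a'(u)\one)\,a(u)-(a(u)\one)\,a'(u)\,.
\end{equation*}
Let $Z(u)=\bigcup_{i\in S}\supp(\delta_iP_u)$, and define $Z'(u)$ from $S'$. Set $\varphi(u)=(x(u)\Gamma_u)_j$ if $Z(u)\subseteq S$ and $Z'(u)\subseteq S'$, and set $\varphi(u)=0$ otherwise.

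When the two inclusions hold, both submatrices are singular, so $a(u)$ and $a'(u)$ are left fixed vectors of $P_u$. Since $x(u)\one=0$, a word with $\varphi(u)\neq0$ violates~\eqref{eq:neutral}. For $u=w$, irreducibility makes $a(w)$ and $a'(w)$ nonzero multiples of $\pi$ and $\pi'$. Hence $\varphi(w)\neq0$.

The expression $(x(u)\Gamma_u)_j$ is a polynomial of degree at most $|S|+|S'|-1\leq n-1$ in the $2n^2$ entries of $(P_u,\Gamma_u)$. Let $\Theta(u)$ be the tensor product of the unit vector indexed by $(Z(u),Z'(u))$ and the vector of all monomials of degree at most $n-1$ in these entries. Its dimension is at most $4^n(2n^2+1)^{n-1}\leq(3n)^{2n}$, and $\varphi(u)$ is a linear functional of $\Theta(u)$.

Appending a letter $W$ replaces $(P_u,\Gamma_u)$ by $(P_uW,\Gamma_u+P_u)$, and it updates $(Z,Z')$ by a map that depends only on $W$. It therefore acts linearly on $\Theta(u)$. Consequently the spaces $\mathrm{span}\{\Theta(u):|u|\leq l\}$ increase strictly with $l$ until they become constant, which happens for some $l<(3n)^{2n}$. Since $\varphi(w)\neq0$, we have $\varphi(u)\neq0$ for a word with $|u|\leq l$. This word is nonempty and not neutral.
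\end{proof}

The main task is to pass from periodic to arbitrary switching. Informally, we follow the distributions of two random walks along a long word. When both return close to earlier values, we would like to apply neutrality to the segment in between. However, a nearly stationary distribution may be far from every stationary one, because mass can leak slowly. The following lemma excludes this when one agent of appreciable mass spreads over the whole support. When there is no such agent, we will use induction on the size of the supports.

\begin{lemma}\label{lem:close}
Let $P=P'P''$ be a product of two stochastic matrices, and let $\mu$ be a distribution such that $\mu$ and $\mu P$ have the same support $S$. Suppose that there are $\gamma,\epsilon>0$ and an agent $i$ such that, for all $j\in S$,
\begin{equation*}
\mu_j\geq\gamma\,,\qquad(\mu P')_iP''_{ij}\geq\gamma\,,\qquad|(\mu P)_j-\mu_j|\leq\epsilon\,.
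\end{equation*}
Then $P$ has a stationary distribution $\pi$ with $\|\pi-\mu\|_1\leq2\epsilon/\gamma^2$.
\end{lemma}
\begin{proof}
The set $S$ is closed under $P$, so it carries a stationary distribution $\pi$. Let $h_+$ and $h_-$ be the largest and smallest values of $\pi_j/\mu_j$ on $S$, attained at $j_+$ and $j_-$. Then $h_-\leq1\leq h_+\leq1/\gamma$. The vectors $\xi_+=h_+\mu-\pi$ and $\xi_-=\pi-h_-\mu$ are nonnegative. With $\theta=\gamma/(\mu P')_i$, we have
\begin{equation*}
\theta\,(\xi_\pm P')_i\leq(\xi_\pm P)_{j_\pm}=\pm h_\pm(\mu P-\mu)_{j_\pm}\leq\epsilon/\gamma\,.
\end{equation*}
Add the two inequalities and use $\xi_++\xi_-=(h_+-h_-)\mu$. This gives $(h_+-h_-)\gamma\leq2\epsilon/\gamma$. The claim follows from $|\pi_j-\mu_j|\leq(h_+-h_-)\mu_j$.
\end{proof}

Let $\mu,\nu$ be distributions and let $w$ be a word. The triple $(\mu,\nu,w)$ is \emph{separated} if $\mu P_u$ and $\nu P_u$ have disjoint supports for every prefix $u$ of $w$, including the empty word and $w$ itself. Its \emph{width} is the largest value of $|\supp\mu P_u|+|\supp\nu P_u|$ over these prefixes. For $2\leq k\leq n$, define
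\begin{equation*}
d_k(T)=\frac1T\sup|(\mu-\nu)\Gamma_wf|\,.
\end{equation*}
The supremum is over $f\in[0,1]^n$ and over separated triples of width at most $k$ with $|w|=T$; it is zero if there are none. We also put $d_{n+1}(T)=\sup_{|w|=T}\tau(\Gamma_w)/T$.

\begin{lemma}\label{lem:rec}
Let Assumption~\ref{ass:W} hold, and let all nonempty words be neutral. Then $d_2(T)\leq n^2/T$. Moreover, there is $K=K(n,\eta)>1$ such that
\begin{equation}\label{eq:rec}
d_k(T)\leq d_{k-1}(m)+\frac3m\qquad\text{for }3\leq k\leq n+1,\quad m\geq1,\quad T\geq K^m.
\end{equation}
For $k=n+1$, inequality~\eqref{eq:rec} does not require neutrality.
\end{lemma}
\begin{proof}
Fix $f\in[0,1]^n$. If $w$ is cut into segments, then by~\eqref{eq:concat} the quantity $(\mu-\nu)\Gamma_wf$ is the sum of their \emph{contributions} $(\mu'-\nu')\Gamma_vf$, where $\mu',\nu'$ are the distributions at the start of the segment $v$. A contribution is at most $|v|$. Here and below, bounds on contributions refer to absolute values.

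\emph{The case $k=2$.} Both distributions are unit vectors at all times. A segment that starts and ends with the same pair of unit vectors contributes zero, by~\eqref{eq:neutral}. From time $0$, jump to the last time at which the current pair occurs, take one step, and repeat. No pair is met twice in this procedure, so at most $n^2$ single steps are taken.

For the other cases, put
\begin{equation*}
\gamma=\frac{\eta^m}{mn}\,,\qquad\epsilon=\frac{\gamma^2}{m}\,,\qquad C_m=(2+1/\epsilon)^{2n}\,,
\end{equation*}
and choose $K$ so that $m^2(C_m+1)\leq K^m$ for all $m\geq1$. Cut $w$ into \emph{windows} of length $m$ and a remainder of length less than $m$. The nonzero entries of the product over a window are at least $\eta^m$.

\emph{The case $3\leq k\leq n$.} Consider a window $v$ of a separated triple of width at most $k$, with initial distributions $\mu',\nu'$. Call $i\in\supp\mu'$ \emph{spreading} if $\supp\delta_iP_v=\supp\mu'P_v$, and make the same definition for $\nu'$. Call the window \emph{thin} if, for at least one of the two distributions, the spreading agents have total mass at most $1/m$. Otherwise call it \emph{thick}.

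Suppose that the window is thin on account of $\mu'$. If $i\in\supp\mu'$ is not spreading, then $\supp\delta_iP_u$ is a proper subset of $\supp\mu'P_u$ for every prefix $u$ of $v$, because equal supports remain equal. Thus $(\delta_i,\nu',v)$ is separated and has width at most $k-1$. Averaging over $i$ with weights $\mu'_i$ shows that a thin window contributes at most $m\,d_{k-1}(m)+1$.

In a thick window, some spreading agent $i$ has $\mu'_i\geq1/(mn)$, so that
\begin{equation}\label{eq:thick}
(\mu'P_v)_j\geq\mu'_i(P_v)_{ij}\geq\gamma\qquad\text{for all }j\in\supp\mu'P_v\,.
\end{equation}
The same holds for $\nu'$. Define the \emph{type} of a thick window as the list of the $2n$ integers $\lceil(\mu'P_v)_j/\epsilon\rceil$ and $\lceil(\nu'P_v)_j/\epsilon\rceil$. There are at most $C_m$ types. The type determines the two final supports, and it determines the final entries up to $\epsilon$.

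Let $u$ be the segment from the end of a thick window to the end of a later thick window of the same type. Let $\hat\mu,\hat\nu$ be the distributions at the start of $u$. Lemma~\ref{lem:close} applies to each of them, with $P=P_u$ and with $P''$ the product over the later window. Indeed, its first two inequalities are~\eqref{eq:thick} for the earlier and the later window, respectively. We obtain stationary distributions $\pi,\pi'$ of $P_u$ with $\|\pi-\hat\mu\|_1\leq2/m$ and $\|\pi'-\hat\nu\|_1\leq2/m$. Since $\pi\Gamma_u=\pi'\Gamma_u$ and $\tau(\Gamma_u)\leq|u|$, the segment $u$ contributes at most $2|u|/m$.

Now scan the windows from left to right. At a thin window, use the bound above. At a thick window, bound its contribution by $m$, and then jump to the end of the last thick window of the same type. Each type causes at most one such charge of $m$. Including the remainder, we get
\begin{equation*}
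|(\mu-\nu)\Gamma_wf|\leq T\left(d_{k-1}(m)+\frac2m\right)+m(C_m+1)\,,
\end{equation*}
which gives~\eqref{eq:rec}.

\emph{The case $k=n+1$.} Start from two unit vectors. Let $x$ be the difference of the two distributions at the start of a window $v$, and decompose it as in~\eqref{eq:split}. Let $b(v)$ be the sum of the $b_{ij}$ for which $(\delta_i,\delta_j,v)$ is not separated. The window contributes at most $m\,d_n(m)+m\,b(v)$.

Supports that intersect continue to intersect. So for each pair counted in $b(v)$, rows $i$ and $j$ of $P_v$ are both at least $\eta^m$ in some column. It follows that
\begin{equation*}
\tfrac12\|xP_v\|_1\leq\tfrac12\|x\|_1-\eta^mb(v)\,.
\end{equation*}
The sum of $b(v)$ over all windows is thus at most $\eta^{-m}\leq C_m$. The total contribution is at most $T\,d_n(m)+m(C_m+1)$, and~\eqref{eq:rec} follows.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:W} and~\ref{ass:S}, the following statements are equivalent.
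\begin{enumerate}
\item[(i)] $\Delta(\sigma)\to0$ as $\sigma\to0^+$.
\item[(ii)] Every periodic switching sequence reaches quasi-consensus.
\item[(iii)] Every nonempty word of length at most $(3n)^{2n}$ is neutral.
\item[(iv)] $\Delta(\sigma)=\bigO\big(1/\log^{(n-1)}(1/\sigma)\big)$.
\end{enumerate}
In particular, their validity does not depend on $\tS$. If they fail, $\Delta(\sigma)$ is bounded away from zero.
\end{theorem}
\begin{proof}
Clearly (iv) implies (i), and (i) implies (ii). By Lemma~\ref{lem:per}, (ii) implies (iii).

Assume (iii). By Lemma~\ref{lem:finite}, all nonempty words are neutral. Apply Lemma~\ref{lem:rec} with $m=\lfloor\log T/\log K\rfloor$. Induction on $k$ gives $d_k(T)=\bigO(1/\log^{(k-2)}T)$ for $2\leq k\leq n+1$. Since $T/\log^{(n-1)}T$ is eventually increasing and unbounded,
\begin{equation*}
D(T)=\max_{1\leq t\leq T}t\,d_{n+1}(t)=\bigO\big(T/\log^{(n-1)}T\big)\,.
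\end{equation*}
Lemma~\ref{lem:red} now gives (iv).

If $x$ and $w$ violate~\eqref{eq:neutral}, then $x\Gamma_{w^l}=l\,x\Gamma_w\neq0$ for all $l\geq1$. Hence $D(T)\asymp T$, and the last assertion also follows from Lemma~\ref{lem:red}.
\end{proof}

\begin{remark}
The bound $\eta$ cannot simply be omitted. If $\cW$ consists of all positive stochastic matrices, every nonempty word is neutral. However, letters close to the identity give $D(T)=T$.
\end{remark}

We turn to lower bounds. By an \emph{automaton} we mean a finite set $\mathcal M$ of stochastic matrices on a finite state set $Q$, together with a marked state $g$ and a state $\dagger\neq g$ that is absorbing for all the matrices. Let $R(T)$ be the largest expected number of visits to $g$ at times $0,\dots,T-1$, over all initial states and all words in $\mathcal M$. This function is nondecreasing and subadditive, and $R(T)\geq1$.

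An automaton cannot be used directly as an influence network, because walks that rest in different states would violate neutrality. The next construction makes all walks circulate through the same agents, so that only the visits to $g$ distinguish them.

\begin{lemma}\label{lem:sim}
Consider an automaton and integers $s,n$ with $2^{s-1}>|Q|$ and $n\geq s2^s$. There is a finite set $\cW$ of $n\times n$ stochastic matrices, each with an entrywise positive square, for which $D(T)\asymp R(T)$. If the automaton is rational, then $\cW$ is rational and can be computed from it.
\end{lemma}
\begin{proof}
\emph{Construction.} Put $N=2^{s-1}$. Regard $Q$ as a subset of $\mathbb Z_N$, and choose $z\in\mathbb Z_N\setminus Q$. Extend each $M\in\mathcal M$ to $\mathbb Z_N$ by giving $z$ the same row as $g$ and making the other new states absorbing.

The agents are the triples in $\mathbb Z_N\times\{1,\dots,s\}\times\{0,1\}$, together with $n-s2^s$ further agents. To each \emph{phase} $t\in\mathbb Z_{2N}$ we assign a code $b(t)\in\{0,1\}^s$. For $0\leq t<N$, $b(t)$ is the binary expansion of $t$ with $s$ digits, and $b(t+N)$ is its complement. These codes are distinct. For $q\in\mathbb Z_N$, let $\rho_q^t$ be the uniform distribution on the $s$ agents
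\begin{equation*}
\big((q+t)\bmod N,\ l,\ b_l(t)\big)\,,\qquad l=1,\dots,s\,.
\end{equation*}
For fixed $t$, these $N$ supports are disjoint. We call their elements \emph{active} at phase $t$. Two properties follow from the definition.
\begin{enumerate}
\item[(a)] The sum $\bar\rho=\sum_t\rho_q^t$ does not depend on $q$, because each triple is used at exactly one phase.
\item[(b)] If $t'\neq t$, then $\rho_q^t$ gives mass at least $1/s$ to agents that are inactive at phase $t'$.
\end{enumerate}
For a stochastic matrix $L$ on $\mathbb Z_N$, define the letter $W[t,L]$ of phase $t$ as follows. The row of each agent in $\supp\rho_q^t$ is $\sum_{q'}L_{qq'}\rho_{q'}^{t+1}$. The rows of the inactive agents are uniform on all $n$ agents. By (b), every row gives positive mass to inactive agents, so $W[t,L]^2$ is positive.

Let $L_0$ send $g$ to $z$ and fix all other states. The set $\cW$ consists of
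\begin{equation*}
W[0,L_0]\,,\qquad W[t,I]\quad(1\leq t\leq2N-2)\,,\qquad W[2N-1,M]\quad(M\in\mathcal M)\,.
\end{equation*}
A \emph{round} is a word $v$ with phases $0,1,\dots,2N-1$. Suppose that its last letter uses $M$, and let $\mu=\sum_q\lambda_q\rho_q^0$ for a distribution $\lambda$. From $L_0M=M$ and (a), we get
\begin{equation}\label{eq:round}
\mu P_v=\sum_q(\lambda M)_q\,\rho_q^0\,,\qquad\mu\Gamma_v=\bar\rho+\lambda_g(\rho_g^0-\rho_z^0)\,.
\end{equation}

\emph{Lower bound on $D$.} Take an initial state $q$ and a word that attain $R(T)$, and let $w$ consist of $T$ rounds that simulate this word. Let $f$ be the indicator of $\supp\rho_g^0$. By~\eqref{eq:round}, $(\rho_q^0-\rho_\dagger^0)\Gamma_wf=R(T)$. Hence $R(T)\leq D(2NT)\leq2N\,D(T)$.

\emph{Upper bound on $D$.} Take a nonempty word $w$ with $|w|\leq T$, agents $i,j$, and $f\in[0,1]^n$. If $i$ or $j$ is inactive for the first letter, let $u$ be empty. Otherwise let $u$ be the longest prefix of $w$ whose phases are consecutive modulo $2N$.

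After each letter of $u$, of phase $t$ say, both distributions are mixtures of the $\rho_q^{t+1}$. Apart from at most $4N$ letters, including the first, $u$ consists of consecutive rounds. For each of the two starting agents, the sum of the coefficients $\lambda_g$ over these rounds lies in $[0,R(T)]$. By~\eqref{eq:round},
\begin{equation*}
|(\delta_i-\delta_j)\Gamma_uf|\leq R(T)+4N\,.
\end{equation*}
If $u\neq w$, write $w=uWv$ with $W$ a letter. Then
\begin{equation*}
\tfrac12\|\delta_iP_uW-\delta_jP_uW\|_1\leq1-1/n\,.
\end{equation*}
Indeed, if $u$ is empty, one of the two distributions is uniform. Otherwise the phase of $W$ does not follow that of the preceding letter, and by (b) both distributions dominate $1/s$ times the uniform one. In all cases,~\eqref{eq:concat} gives
\begin{equation*}
\tau(\Gamma_w)\leq R(T)+4N+1+(1-1/n)D(T)\,.
\end{equation*}
Taking the supremum over $w$, we conclude that $D(T)\leq n(R(T)+4N+1)$.
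\end{proof}

The following automata nest a device familiar from the value $1$ problem~\cite{GO,FGO}: a letter that loses little mass only when it comes after a long wait.

\begin{lemma}\label{lem:nest}
For every $r\geq0$, there is a rational automaton with $2r+2$ states and $R(T)\asymp T/\log^{(r)}T$.
\end{lemma}
\begin{proof}
Define $R_g(T)\leq R(T)$ in the same way as $R(T)$, but with initial state $g$. We prove by induction that both functions have the stated order. For $r=0$, take $Q=\{g,\dagger\}$ and one matrix that sends both states to $\dagger$.

Given the automaton for $r$, add a waiting state $h$ and a new absorbing state $\dagger'$. The old letters act on the old states as before, and they send $h$ to $h$ or $g$ with probability $1/2$ each. A new letter $J$ sends all old states, including the old absorbing one, to $h$, and it sends $h$ to $\dagger'$. Let $R'$ and $R'_g$ refer to the new automaton.

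For the upper bound, fix $m$ and cut a word of length $T-1$ at the occurrences of $J$. A run of $l\geq0$ old letters covers $l+1$ time instants. It yields at most $aR(l+1)$ expected visits, where $a$ is the mass outside $\dagger'$ at its start. If $l+1\geq m$, subadditivity bounds this by $2(l+1)R(m)/m$. A shorter run between two occurrences of $J$ starts with mass $a$ in $h$, and the second $J$ sends $a2^{-l}\geq a2^{-m}$ to $\dagger'$. The values of $a$ over these short runs therefore add up to at most $2^m$. Allowing for the first and last runs,
\begin{equation*}
R'(T)\leq2T\,R(m)/m+m2^m+2m\,.
\end{equation*}
The choice $m=\lfloor\frac12\log_2T\rfloor$ gives $R'(T)=\bigO(T/\log^{(r+1)}T)$.

For the lower bound, let $m=\lceil\log_2T\rceil$ and start from $g$. Repeat the block formed by $J$, any old letter, and $m-1$ old letters that attain $R_g(m)$. Each repetition loses mass at most $2^{-m}\leq1/T$, so at least half of the mass survives until time $T-1$. In each block, half of the surviving mass enters $g$ at the first old letter. Hence
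\begin{equation*}
R'_g(T)\geq\frac14\left\lfloor\frac{T-1}{m+1}\right\rfloor R_g(m)\,,
\end{equation*}
and the right-hand side is of order $T/\log^{(r+1)}T$.
\end{proof}

\begin{theorem}\label{thm:slow}
Let $r\geq1$, $s=\lceil\log_2(2r+3)\rceil+1$ and $n\geq s2^s$. There is a finite set $\cW$ of rational primitive stochastic $n\times n$ matrices such that, for every direction satisfying Assumption~\ref{ass:S},
\begin{equation*}
\Delta(\sigma)\asymp\frac1{\log^{(r)}(1/\sigma)}\,.
\end{equation*}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sim} to the automaton of Lemma~\ref{lem:nest}, and then use Lemma~\ref{lem:red}.
\end{proof}

Since $s2^s=\bigO(r\log(r+1))$, the number $n-1$ of logarithms in Theorem~\ref{thm:main} cannot be reduced below a constant times $n/\log n$.

\begin{remark}
For the automaton with $r=1$, products of $T$ of the nonnegative matrices $\left(\begin{smallmatrix}M&\delta_g^{\top}\\0&1\end{smallmatrix}\right)$ have maximal norm of order $T/\log T$. This disagrees with the integer power law stated in Theorem~3 of the preprint~\cite{Bui}. The lower estimate there adds up maxima that may be attained by different words.
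\end{remark}

For the last theorem we use a result of Gimbert and Oualhadj~\cite{GO}. Consider finitely many rational stochastic matrices, an initial state $q_0$ and a set $F$ of states. The \emph{acceptance probability} of a word $v$ is the mass that $\delta_{q_0}P_v$ gives to $F$, and the \emph{value} is its supremum over all words. It is undecidable whether the value equals $1$. We combine this result with a restart letter, in the spirit of~\cite{BT}.

\begin{theorem}\label{thm:undec}
Let Assumption~\ref{ass:S} hold. For finite sets $\cW$ of rational stochastic matrices, with $n$ part of the input, it is decidable whether $\Delta(\sigma)\to0$. It is undecidable whether $\Delta(\sigma)=\bigO(\sigma)$, even for sets of primitive matrices that are known to satisfy $\Delta(\sigma)\to0$.
\end{theorem}
\begin{proof}
Condition (iii) of Theorem~\ref{thm:main} can be checked by rational linear algebra on finitely many words. This proves the first assertion.

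Take an instance of the value $1$ problem. By listing the reachable supports, we can decide whether some word, possibly empty, is accepted with probability $1$. We may therefore assume that there is no such word. In particular, $q_0\notin F$.

Add a state $g$, whose row in each matrix is that of $q_0$, and an absorbing state $\dagger$. Add a letter $\#$ that sends $F$ to $g$ and all other states to $\dagger$. The state $g$ is visited only at time $0$ or just after a letter $\#$. From one occurrence of $\#$ to the next, the mass at $g$ is multiplied by the acceptance probability of the word in between.

If the value is $1-\epsilon<1$, a geometric series gives $R(T)\leq1+1/\epsilon$. If the value is $1$, repeating $v\#$ for words $v$ with acceptance probability close to $1$ shows that $R$ is unbounded.

In both cases $R(T)=o(T)$. Indeed, for each $m$ there is $\epsilon_m>0$ such that all words shorter than $m$ have acceptance probability at most $1-\epsilon_m$. The occurrences of $\#$ that are followed by such a word and another $\#$ account for at most $1/\epsilon_m$ expected visits. There are at most $T/m+1$ other occurrences. Thus $R(T)\leq T/m+2+1/\epsilon_m$.

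Lemma~\ref{lem:sim} produces a rational set of primitive matrices with $D\asymp R$. By Lemma~\ref{lem:red}, this set satisfies $\Delta(\sigma)\to0$, and it satisfies $\Delta(\sigma)=\bigO(\sigma)$ exactly when the value is less than $1$.
\end{proof}

\section{Numerical examples}\label{sec:num}
Both examples have four agents and two matrices. All numbers below come from closed formulas.

The first example shows that quasi-consensus depends on the weights, and not only on the graph. For $0<a<1$, let
\begin{equation*}
W_a=\begin{pmatrix}0&1&0&0\\a&0&1-a&0\\0&1-a&0&a\\0&0&1&0\end{pmatrix}.
\end{equation*}
The matrix $W_{2/3}$ is the imprimitive example of~\cite{Pironti}. For $w=(W_a,W_b)$, the closed classes of $P_w$ are $\{1,3\}$ and $\{2,4\}$. The stationary distribution of the first class gives
\begin{equation*}
\pi\Gamma_w=\frac{1}{1-ab}\big(b(1-a),\ 1-a,\ 1-b,\ a(1-b)\big)\,,
\end{equation*}
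and that of the second gives the same entries in reverse order. So $w$ is neutral only if $a=b$. By Lemma~\ref{lem:per}, an arbitrarily small alternation of the weights destroys quasi-consensus. For $a=2/3$, $b=1/3$, $\tS=I$ and $y_0=(1,1,0,0)^\top$, the periodic opinions tend to the two values $2/7$ and $5/7$ as $\sigma\to0^+$.

The second example has a logarithmic rate. Let $\cW=\{A,B\}$, where
\begin{equation}\label{eq:AB}
A=\begin{pmatrix}0&1&0&0\\1&0&0&0\\0&\frac12&0&\frac12\\[2pt]\frac12&0&\frac12&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&0&0&1\\1&0&0&0\\\frac14&\frac14&\frac14&\frac14\\[2pt]\frac14&\frac14&\frac14&\frac14\end{pmatrix}.
\end{equation}
Each matrix has a single closed class. Rows $1$, $3$ and $4$ of $BA^lB$ are positive for every $l\geq0$, so the word of a separated triple contains $B$ at most once. By Lemma~\ref{lem:per}, $\tau(\Gamma_u)$ is bounded over the words $u$ that use only $A$. Hence $d_4(m)=\bigO(1/m)$. The case $k=n+1$ of Lemma~\ref{lem:rec}, together with Lemma~\ref{lem:red}, gives $\Delta(\sigma)=\bigO(1/\log(1/\sigma))$.

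For the converse, take $\tS=I$ and $y_0=(0,0,1,1)^\top$, and repeat the word $w=(B,A,\dots,A)$ of length $2m$. If $W_1,W_2,\dots$ are the letters of $www\cdots$, then
\begin{equation*}
\bar y(0)=\sigma\sum_{k\geq0}(1-\sigma)^kW_1\cdots W_k\,y_0\,.
\end{equation*}
A walk from agent $2$ never leaves $\{1,2\}$, so $\bar y_2(0)=0$. A walk from agent $1$ visits agent $4$ at the first step. It is back at agent $1$ after one period with probability $1-\epsilon$, where $\epsilon=2^{1-2m}$. For the least $m$ with $\epsilon\leq\sigma$, we obtain
\begin{equation}\label{eq:exlow}
\Delta(\sigma)\geq\bar y_1(0)\geq\frac{\sigma(1-\sigma)}{1-(1-\epsilon)(1-\sigma)^{2m}}\geq\frac{1-\sigma}{2m+1}\,.
\end{equation}
Thus $\Delta(\sigma)\asymp1/\log(1/\sigma)$, and by Lemma~\ref{lem:red} the same order holds in every positive direction. Table~\ref{tab:1} evaluates~\eqref{eq:exlow}. With susceptibilities equal to $1-10^{-12}$, two agents can still differ by more than $2\%$ of the opinion range.

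\begin{table}[ht]
\centering
\caption{Lower bounds on the disagreement for the matrices~\eqref{eq:AB}, with $\tS=I$.}
\label{tab:1}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
$\sigma$ & Period $2m$ & Lower bound on $\Delta(\sigma)$\\ \hline
$10^{-2}$ & $8$ & $0.110$\\ \hline
$10^{-3}$ & $12$ & $0.076$\\ \hline
$10^{-6}$ & $22$ & $0.043$\\ \hline
$10^{-12}$ & $42$ & $0.023$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
We have characterized quasi-consensus of the FJ model under arbitrary switching, for nonzero weights bounded away from zero and susceptibilities that approach $1$ along a fixed positive direction. Periodic sequences of bounded period decide whether quasi-consensus occurs. When it does, each periodic sequence leaves a disagreement $\bigO(\sigma)$, while the worst case over all sequences may decay only as the reciprocal of an iterated logarithm. For large $n$, the number of logarithms needed lies between a constant times $n/\log n$ and $n-1$. We have not determined its exact order.

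\end{document}
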